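\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gw}{\mathsf{GW}}
\newcommand{\rp}{\mathsf{mPGW}_p^k}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\mis}{\mathsf{mis}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\define}[1]{\textbf{#1}}

\title{Universality and an exponential law for robust partial Gromov-Wasserstein distances}
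\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust partial Gromov-Wasserstein (GW) distances of Chhoa et al.\ balance the mass that a matching discards against the $L^p$-distortion of the mass that it keeps. They satisfy the triangle inequality, and we ask what else they satisfy. For $1<p<\infty$, the answer is governed by the function $1-e^{-t}$. For every compact metric space $(Z,d)$, we construct a family of compact metric measure spaces whose robust distances equal $1-e^{-d}$ up to an arbitrarily small relative error. In particular, every compact metric space embeds almost isometrically after rescaling, whereas the classical GW distance cannot even accommodate all finite metric spaces with bounded distortion. The exponential is optimal: for each $t$, there are finite metric spaces on which every $1$-Lipschitz map shrinks some distance $t$ to at most $1-e^{-t}+o(1)$. We also show that compactness cannot be replaced by boundedness and separability, and that exact isometric embeddings need not exist at any scale.
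\end{abstract}

\section{Introduction}

When shapes or networks are compared with a Gromov-Wasserstein (GW) distance \cite{Memoli}, the outcome is a table of pairwise distances, which is then clustered, searched or embedded in a linear space. What can be guaranteed about these tasks depends on which tables can occur. For the classical distance $\gw_2$ there are strong restrictions. Sturm \cite{Sturm} showed that it has nonnegative curvature in the sense of Alexandrov, and it follows from \cite{Ohta} that large Hamming cubes cannot be reproduced, even up to a constant factor.

To reduce the influence of outliers, Chapel et al.\ \cite{Chapel} allow a matching to leave some mass unmatched. The resulting cost is not a metric. Chhoa et al.\ \cite{Chhoa} turn it into one by a construction in the style of Prokhorov and of \cite{RSZ}. For parameters $p\in[1,\infty]$ and $k>0$, the mass-constrained form of their \textit{robust partial GW distance} is
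\begin{equation}\label{eq:def}
\rp(X,Y)=\inf\bigl\{\delta\in[0,1]:\ \|d_X-d_Y\|_{L^p(\pi\otimes\pi)}\le k\delta\ \text{ for some $\pi$ of mass $1-\delta$}\bigr\},
\end{equation}
where $\pi$ ranges over measures on $X\times Y$ whose marginals are at most $\mu_X$ and $\mu_Y$.

This paper asks which metric spaces can be realized by \eqref{eq:def}. One might expect restrictions similar to the classical ones, since the distortion is an $L^p$-norm and the discarded mass is a total variation, hence an $L^1$-norm. We find that at small scales there is essentially no restriction on compact spaces. At larger scales there is one, which comes from the fact that the losses along a long chain of partial matchings compound.

\paragraph{Main Contributions and Outline.} Section \ref{sec:basics} fixes notation. In Section \ref{sec:univ} we prove our main result, Theorem \ref{thm:main}: for $1<p\le\infty$, every compact metric space $(Z,d)$ and every $\eta>0$, there are compact metric measure spaces $X_u$, $u\in Z$, with
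\[
(1-\eta)\bigl(1-e^{-d(u,v)}\bigr)\le \rp(X_u,X_v)\le 1-e^{-d(u,v)}.
\]
Thus a rescaled copy of $Z$ embeds almost isometrically (Corollary \ref{cor:univ}). The closest earlier results are Fukano's recent universality theorem for the Gromov-Hausdorff distance \cite{Fukano1}, which measures distortion by a supremum, and universality theorems for \textit{finite} metric spaces in Wasserstein spaces \cite{Bourgain86,ANN}. We compare them with ours in Section \ref{sec:related}.

Section \ref{sec:opt} shows that the result is sharp in three ways when $1<p<\infty$. The function $1-e^{-t}$ cannot be increased at any $t$ (Theorem \ref{thm:opt}). Almost isometric embeddings cannot be replaced by isometric ones (Corollary \ref{cor:noexact}). Finally, the conclusion fails for a countable bounded space (Proposition \ref{prop:star}).

\section{Basics of Robust Partial Gromov-Wasserstein Distances}\label{sec:basics}

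We collect the definitions that we need, mostly in the notation of \cite{Chhoa}.

\paragraph{Measures and spaces.} We write $|\mu|$ for the mass of a measure, $\mu\wedge\nu$ for the largest measure below $\mu$ and $\nu$, and $[N]=\{1,\dots,N\}$. A \define{pmm-space} is a compact metric space with a Borel probability measure. We identify it with the support of its measure, and let $\X$ be the set of isomorphism classes. For a metric space $Z$ and $\lambda>0$, the space $\lambda Z$ has all distances multiplied by $\lambda$.

\paragraph{Partial couplings.} A \define{partial coupling} of $\mu$ and $\nu$ is a measure on the product whose marginals are at most $\mu$ and $\nu$. For pmm-spaces $X,Y$, its \define{$p$-distortion} is $\dis_p(\pi)=\|d_X-d_Y\|_{L^p(\pi\otimes\pi)}$, where $d_X-d_Y$ is the function $((x,y),(x',y'))\mapsto d_X(x,x')-d_Y(y,y')$. Partial couplings form a weakly compact set on which $\dis_p$ is lower semicontinuous, and scaling $\pi$ down does not increase $\dis_p(\pi)$. Hence, for $\delta\ge0$,
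\begin{equation}\label{eq:criterion}
\rp(X,Y)\le\delta\iff\text{some partial coupling has }|\pi|\ge1-\delta\text{ and }\dis_p(\pi)\le k\delta .
\end{equation}
By \cite[Section 4.1]{Chhoa}, $\rp$ is a metric on $\X$. For $p=\infty$ and $k=1$ it is Gromov's box distance, in the form given by Nakajima \cite{Nakajima}. The parameter $k>0$ is fixed throughout.

\begin{remark}\label{rem:versions}
A second version, $\mathsf{PGW}_p^k$, is defined in \cite{Chhoa} through normalized couplings. Since $\dis_p(s\pi)=s^{2/p}\dis_p(\pi)$ for $s>0$, it is given by \eqref{eq:def} with $\delta<1$ and with $k\delta$ replaced by $k\delta(1-\delta)^{2/p-1}$. The two versions coincide for $p=2$. Theorems \ref{thm:main} and \ref{thm:opt} hold for both; see Remarks \ref{rem:variants} and \ref{rem:gw}.
\end{remark}

\section{Universality of \texorpdfstring{$\rp$}{mPGW}}\label{sec:univ}

This section is devoted to the following theorem.

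\begin{theorem}[Exponential Universality]\label{thm:main}
Let $1<p\le\infty$, let $\eta\in(0,1)$, and let $(Z,d)$ be a compact metric space. There are a compact metric space $(X,d_X)$ and probability measures $\mu_u$ on $X$, $u\in Z$, such that the pmm-spaces $X_u=(X,d_X,\mu_u)$ satisfy
\[
(1-\eta)\bigl(1-e^{-d(u,v)}\bigr)\le \rp(X_u,X_v)\le 1-e^{-d(u,v)}\qquad\text{for all }u,v\in Z.
\]
The upper bound is witnessed by partial couplings of distortion zero.
\end{theorem}

Applying the theorem to $\lambda Z$ with $\lambda$ small, and with $\eta/2$ in place of $\eta$, gives the following.

\begin{corollary}[Almost Isometric Universality]\label{cor:univ}
Under the same assumptions, for every sufficiently small $\lambda>0$ there are $X_u\in\X$ with $(1-\eta)\lambda d(u,v)\le\rp(X_u,X_v)\le\lambda d(u,v)$ for all $u,v\in Z$.
\end{corollary}

For example, the worst-case bi-Lipschitz distortion needed to embed $n$ pmm-spaces, with the metric $\rp$, into Hilbert space or into $L^1$ is of order $\log n$, as it is for arbitrary metrics \cite{LLR}.

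The proof of the theorem has three steps. We first place $Z$ in a quotient $G/H$ of a compact abelian group with an invariant $L^1$-pseudometric. We then replace points of $G$ by probability measures whose overlaps decay exponentially with the distance. Finally, we construct a metric for which the only partial couplings of small distortion are, approximately, translations by $H$.

\subsection{Quotients of Compact Groups}

\begin{definition}[$L^1$-Gauges]
Let $G$ be a compact metrizable abelian group. A continuous function $\psi:G\to[0,\infty)$ is an \define{$L^1$-gauge} if there are a finite measure $\mathsf m$ on a standard Borel space and Borel sets $E_x$, $x\in G$, all of the same measure, such that $\psi(x-x')=\mathsf m(E_x\triangle E_{x'})$.
\end{definition}

Positive multiples of $L^1$-gauges are $L^1$-gauges. By taking disjoint unions of measure spaces, so are sums $\psi(x)+\psi'(x')$ on products $G\times G'$.

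\begin{proposition}[Quotient Representation]\label{prop:quotient}
For every compact metric space $(Z,d)$ and $\eta\in(0,1)$, there are a compact metrizable abelian group $G$, an $L^1$-gauge $\psi$, a closed subgroup $H$ and points $x_u\in G$ such that
\[
(1-\eta)\,d(u,v)\le\min_{t\in H}\psi(x_u-x_v+t)\le d(u,v)\qquad\text{for all }u,v\in Z.
\]
\end{proposition}

Treating each scale of $Z$ separately and adding the results would add the Lipschitz constants. We will instead perturb the construction for one scale so that it also detects the next. The perturbation is monotone, and therefore leaves the Lipschitz constant unchanged.

\paragraph{Random staircases.} Let $\T=\R/\mathbb Z$, and let $|\cdot|_\T$ be the distance to $0$. For a finite set $I$ and $v\in\T^I$, put $\|v\|=\sum_i|v_i|_\T$ and $\Sigma(v)=\sum_iv_i\in\T$. Real vectors are reduced modulo $1$ where needed. Our random fields are jointly Borel and defined on standard probability spaces. It is essential that $\rho$ in the next lemma does not depend on $I$.

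\begin{lemma}[Staircase Lemma]\label{lem:stair}
For $\kappa\in(0,\frac1{10}]$ and $\theta\in(0,\frac14)$ there is $\rho=\rho(\kappa,\theta)\in(0,\kappa/4]$ with the following property. For every nonempty finite set $I$, there is a stationary random field $V:\T^I\to[-\kappa,\kappa]$ such that, for all $v\in\T^I$,
\begin{equation}\label{eq:stair}
(1-4\theta)\min\{\|v\|,\rho\}\le\E\,|\Sigma(v)+V(v)-V(0)|_\T\le\|v\|.
\end{equation}
\end{lemma}

\begin{proof}
For $h>0$, consider the probability densities
\[
g_0(s)=\frac{e^{-\{s\}/h}}{h(1-e^{-1/h})}\ \text{ on }\T,\qquad g(y)=\prod_{i\in I}g_0(y_i)\ \text{ on }\T^I,
\]
where $\{s\}\in[0,1)$ is the fractional part. Let $\mathcal J=(e^{-\kappa/(2h)},e^{\kappa/(2h)})$, and fix $h=h(\kappa,\theta)$ so small that $hg_0(\frac12)\le\theta$ and $\int_{\mathcal J}e^{-z}dz\ge1-\theta$.

Let $\Pi$ be a Poisson process on $\T^I\times(0,\infty)$ with Lebesgue intensity. Put
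\[
T(x)=\min_{(a,\tau)\in\Pi}\frac{\tau}{g(x-a)},
\]
and let $V(x)$ be the median of $-\kappa$, $-h\log T(x)$ and $\kappa$. This field is stationary. Each $T(x)$ is exponential with mean one, and
\begin{equation}\label{eq:joint}
\Prob\bigl(T(0)>z,\ T(v)>z'\bigr)=\exp\Bigl(-\int\max\{zg(y),z'g(y+v)\}\,dy\Bigr).
\end{equation}
By stationarity, the expectation in \eqref{eq:stair} is even and subadditive in $v$.

We first prove the upper bound. On $\R^I$, the function $\sum_ix_i-h\log T(x)$ is a maximum of functions of the form $\text{const}+\sum_i(x_i-\{x_i-a_i\})$, so it is nondecreasing in each coordinate. The same holds for $\sum_ix_i+V(x)$, which is a median of three such functions. If $v$ has a single nonzero coordinate $s>0$, then $s+V(v)-V(0)$ is therefore nonnegative, and it has mean $s$. Evenness and subadditivity give the upper bound.

For the lower bound, let $\ell\in[-\frac12,\frac12]$ represent $\Sigma(v)$, and put $D=\ell+V(v)-V(0)\in\R$. If $|\ell|>3\kappa$, then $|D|_\T\ge\kappa\ge\rho$. Otherwise $|D|\le5\kappa\le\frac12$, so $\E|D|_\T=\E|D|\ge|\ell|$. It remains to treat $|\ell|<\rho$.

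Represent each $v_i$ in $[-\frac12,\frac12]$. Replacing $v$ by $-v$ if necessary, assume $\sum_iv_i^-\ge\sum_iv_i^+$, and put $b=\min\{\sum_iv_i^-,\rho\}$. Then
\begin{equation}\label{eq:b}
|\ell|\le b\qquad\text{and}\qquad 2b+\ell\ge\min\{\|v\|,\rho\}.
\end{equation}
This is clear if $b=\rho$; if $b<\rho$, then $\ell=\sum_iv_i^+-b$ and $2b+\ell=\|v\|$.

Choose $b_i\in[0,v_i^-]$ with $\sum_ib_i=b$, and let $E$ be the set of $y\in\T^I$ with $\{y_i\}<b_i$ for some $i$. Since $\int_{b_i}^1g_0\le e^{-b_i/h}$, we have $\int_Eg\ge1-e^{-b/h}$. Since $\{y_i\}<b_i$ implies $\{y_i+v_i\}\ge\frac12$, we have $\int_Eg(y+v)\,dy\le bg_0(\frac12)\le\theta b/h$. With $A=e^{\ell/h}$, it follows that
\[
\int\max\{g(y),Ag(y+v)\}\,dy\ \ge\ B:=1-e^{-b/h}+A\Bigl(1-\frac{\theta b}h\Bigr).
\]
Here $A=1+\ell/h+O(b^2)$ and $B=1+(\ell+(1-\theta)b)/h+O(b^2)$. These implied constants, and the one below, depend only on $\kappa$ and $\theta$.

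Now $\E|D|$ is the integral over $s\in\R$ of the probability that exactly one of $V(0)$ and $\ell+V(v)$ is less than $s$. For $|s|<\kappa/2$ and $z=e^{-s/h}$, these two events are $\{T(0)>z\}$ and $\{T(v)>Az\}$. By \eqref{eq:joint},
\[
\E|D|\ge h\int_{\mathcal J}\bigl(e^{-z}+e^{-Az}-2e^{-Bz}\bigr)\frac{dz}z
=\bigl(\ell+2(1-\theta)b\bigr)\int_{\mathcal J}e^{-z}dz+O(b^2).
\]
As $b\le2b+\ell$, this is at least $(1-3\theta-C\rho)(2b+\ell)$ for some $C=C(\kappa,\theta)>0$. Take $\rho=\min\{\kappa/4,\theta/C\}$ and use \eqref{eq:b}.
\end{proof}

\paragraph{Towers of tori.} Fix $\eta\in(0,1)$. Given integers $0=n_0<n_1<n_2<\cdots$, define
\[
\rho_0=\tfrac12,\qquad\kappa_j=2^{-n_{j-1}}\rho_{j-1}/16,\qquad\rho_j=\rho(\kappa_j,2^{-j-2}\eta)\quad(j\ge1).
\]
Then $\rho_j\le\rho_{j-1}/64$, and $\rho_j$ is determined by $\eta,n_0,\dots,n_{j-1}$. In particular, $n_j$ may be chosen after $\rho_j$ is known.

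\begin{lemma}[Tower Lemma]\label{lem:tower}
There are a compact metrizable abelian group $G$, an $L^1$-gauge $\psi$ and a continuous homomorphism $q=(q_i):G\to\T^{\mathbb N}$ with the following properties.
\begin{enumerate}[(A)]
\item For every $y\in\ell^\infty$ there is $x\in G$ with $q(x)=y \bmod 1$ and $\psi(x)\le\|y\|_\infty$.
\item If $1\le i\le n_j$, then $\psi(x)\ge(1-\eta)\min\{|q_i(x)|_\T,\rho_j/2\}$ for all $x\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_j=\{\pm1\}^{n_j}$ and $G_j=\T^{I_j}$, so that $G_0=\T$. Let $P_j:G_j\to G_{j-1}$ sum over the fibers of the projection $I_j\to I_{j-1}$. Let $G$ be the inverse limit, whose elements are the sequences $x=(x_j)$ with $P_jx_j=x_{j-1}$. Put
\[
q_i(x)=\sum_{\sigma\in I_j}\sigma_i\,x_j(\sigma)\qquad\text{for any $j$ with $n_j\ge i$.}
\]
This does not depend on $j$, and $|q_i(x)|_\T\le\|x_j\|$.

Apply Lemma \ref{lem:stair} with parameters $\kappa_j$ and $2^{-j-2}\eta$ to each fiber of $I_j\to I_{j-1}$, independently for all fibers and all $j$. This gives stationary fields $V_j:G_j\to\R^{I_{j-1}}$ with $\|V_j\|_1\le\rho_{j-1}/16$. Define random maps $\Psi_j:G_j\to\T$ by $\Psi_0=\mathrm{id}$ and $\Psi_j(v)=\Psi_{j-1}(P_jv+V_j(v))$. By induction, $\psi_j(v):=\E|\Psi_j(v'+v)-\Psi_j(v')|_\T$ does not depend on $v'$, and
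\begin{equation}\label{eq:rec}
\psi_j(v)=\E\,\psi_{j-1}(P_jv+w),\qquad w=V_j(v)-V_j(0),\quad \E w=0,\quad\|w\|_1\le\rho_{j-1}/8 .
\end{equation}

Put $c_j=\prod_{i=1}^j(1-2^{-i}\eta)\ge1-\eta$. We claim that
\begin{equation}\label{eq:level}
c_j\min\{\|v\|,\rho_j\}\le\psi_j(v)\le\|v\|\qquad(v\in G_j).
\end{equation}
This is clear for $j=0$. For $j\ge1$, summing \eqref{eq:stair} over the fibers gives
\[
(1-2^{-j}\eta)\min\{\|v\|,\rho_j\}\le\E\|P_jv+w\|\le\|v\|.
\]
The upper bound in \eqref{eq:level} follows by induction. So does the lower bound when $\|P_jv\|\le\frac34\rho_{j-1}$, since then $\|P_jv+w\|\le\rho_{j-1}$. In the remaining case $\|P_jv+w\|\ge\rho_{j-1}/2\ge\rho_j$, so $\psi_j(v)\ge c_{j-1}\rho_j$.

For $x\in G$, we have $\E|\Psi_j(x_j)-\Psi_{j-1}(x_{j-1})|_\T=\E\psi_{j-1}(V_j(x_j))\le\rho_{j-1}/16$. Hence $\Psi_j(x_j)$ converges in mean, uniformly in $x$, to a $\T$-valued random variable $\Psi(x)$. Each $\psi_j$ is even, subadditive and at most $\|\cdot\|$, hence continuous. So $\psi(x)=\lim_j\psi_j(x_j)$ is continuous, and $\psi(x-x')=\E|\Psi(x)-\Psi(x')|_\T$. It is an $L^1$-gauge: take $\mathsf m=\frac12\Prob\otimes\mathrm{Leb}_\T$, and let $E_x$ be the set whose sections are the half circles $\Psi(x)+[0,\frac12)$.

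To prove (A), we may assume $r=\|y\|_\infty>0$. The formula $x_j(\sigma)=r\prod_{i\le n_j}\frac12(1+\sigma_iy_i/r)$ defines $x\in G$ with $q(x)=y\bmod1$ and $\|x_j\|\le r$ for all $j$. By \eqref{eq:level}, $\psi(x)\le r$.

To prove (B), let $l>j$. The maps $P_i$ lift to linear contractions for the $\ell^1$-norm. Iterating \eqref{eq:rec} therefore gives $\psi_l(x_l)=\E\psi_j(x_j+w)$, for a real random vector $w$ with $\E w=0$ and $\|w\|_1\le\sum_{i\ge j}\rho_i/8\le\rho_j/4$. If $\|x_j\|>\frac34\rho_j$, then \eqref{eq:level} gives $\psi_l(x_l)\ge c_j\rho_j/2$. Otherwise, let $\bar x$ be the shortest real lift of $x_j$. Then $\|\bar x+w\|_1\le\rho_j\le\frac12$, so \eqref{eq:level} and Jensen's inequality give $\psi_l(x_l)\ge c_j\E\|\bar x+w\|_1\ge c_j\|x_j\|$. Letting $l\to\infty$ proves (B).
\end{proof}

A single tower may miss some scales of $Z$. We average several towers that miss different scales.

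\begin{proof}[Proof of Proposition \ref{prop:quotient}]
It suffices to obtain the factor $1-4\eta$ for $\eta<\frac14$. Since $\rho_1$ depends only on $\eta$ and gauges can be rescaled, we may assume $\diam Z\le\rho_1/2$. Let $(z_i)_{i\ge1}$ be a dense sequence in $Z$, and put $f(u)=(d(u,z_i))_i\in\ell^\infty$.

Build a tower as follows. Once $\rho_j$ is known, choose any $s_j\in(0,\rho_j/2]$, and then choose $n_j>n_{j-1}$ so that every point of $Z$ is within $\eta s_j$ of one of $z_1,\dots,z_{n_j}$. With $G,\psi,q$ from Lemma \ref{lem:tower}, let $H=\ker q$ and choose $x_u$ with $q(x_u)=f(u)\bmod1$. Then
\[
d'(u,v):=\min_{t\in H}\psi(x_u-x_v+t)=\min\{\psi(x):q(x)=f(u)-f(v)\bmod1\}.
\]
By (A), $d'\le d$. If $s_j\le d(u,v)\le\rho_j/2$, take $i\le n_j$ with $d(u,z_i)\le\eta s_j$. Then $d(v,z_i)-d(u,z_i)$ lies between $(1-2\eta)d(u,v)$ and $d(u,v)$, so (B) gives $d'(u,v)\ge(1-3\eta)d(u,v)$. This lower bound therefore holds unless $d(u,v)$ lies in one of the \textit{gaps} $(\rho_{j+1}/2,s_j)$, $j\ge1$.

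The $j$-th gap is known as soon as $n_j$ has been chosen, and its left endpoint is positive. Fix an integer $M\ge1/\eta$, and build $M$ towers by adding one level to each in turn. Each time, choose the new $s_j$ below the left endpoints of all gaps created so far in any tower. All the gaps are then disjoint, so for every pair $u,v$ the lower bound holds in at least $M-1$ towers. Take the product of the groups, the product of the subgroups, and the average of the gauges. The resulting minimum is the average of the $M$ functions $d'$, which lies between $(1-4\eta)d$ and $d$.
\end{proof}

\subsection{From Gauges to Overlaps}

Fix $G,\psi,H$ as in Proposition \ref{prop:quotient}. Let $\varrho_H$ be an invariant metric inducing the topology of $H$, and let $\varrho$ be the sum metric on $\Xi=H\times[0,1]$. The group $H$ acts on $\Xi$ by $\tau_t(c,\omega)=(c-t,\omega)$, and trivially on any additional factors below.

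\begin{lemma}[Exponential Overlaps]\label{lem:overlap}
There are probability measures $\nu_x$ on $\Xi$, $x\in G$, with the following properties.
\begin{enumerate}[(A)]
\item $(\tau_t)_\#\nu_x=\nu_{x+t}$ and $|\nu_x\wedge\nu_{x'}|=e^{-\psi(x-x')}$, for all $x,x'\in G$ and $t\in H$.
\item For each $\beta>0$ there is $r(\beta)>0$ such that, for all $x,x'\in G$, every partial coupling of $\nu_x$ and $\nu_{x'}$ concentrated on $\{\varrho\le r(\beta)\}$ has mass at most $e^{-\psi(x-x')}+\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_x$ be the law of a Poisson process with intensity $2\mathsf m|_{E_x}$. Its density with respect to the law of a Poisson process with intensity $2\mathsf m$ is $e^{2\mathsf m(E_x^c)}\mathbf 1\{\omega\subset E_x\}$. The prefactor does not depend on $x$, so
\[
|S_x\wedge S_{x'}|=e^{-2\mathsf m(E_x\setminus E_{x'})}=e^{-\psi(x-x')}.
\]
In particular, $x\mapsto S_x$ is continuous in total variation. The finite point configurations form a standard Borel space, which we identify with a Borel subset of $[0,1]$. Put $\nu_x(dc,d\omega)=S_{x+c}(d\omega)\,dc$, where $dc$ is the Haar probability measure of $H$. Then (A) holds.

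Suppose that (B) fails for some $\beta$, and take counterexamples with $r\to0$. Along a subsequence, the points converge to some $x,x'$, and the partial couplings converge weakly. The limit is a partial coupling of $\nu_x$ and $\nu_{x'}$ that is concentrated on the diagonal and has mass at least $e^{-\psi(x-x')}+\beta$. This contradicts (A).
\end{proof}

\subsection{A Metric That Detects Translations}

For $\xi=(c,\omega)$ and $\xi'=(c',\omega')$ in $\Xi$, put $J(\xi,\xi')=(c-c',\omega,\omega')$. This is a point of $K=H\times[0,1]^2$, which we give the sum metric $\varrho_K$. It is unchanged when $\xi$ and $\xi'$ are translated together.

Consider two matched pairs $z=(y,\tilde y)$ and $z'=(y',\tilde y')$, in a product of $\Xi$ with other factors. Let $\xi,\tilde\xi,\xi',\tilde\xi'$ be their $\Xi$-coordinates. We define their \define{misalignment}, and the discrepancy of a function $\varphi$ of two points, by
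\[
\mis(z,z')=\varrho_K\bigl(J(\xi,\xi'),J(\tilde\xi,\tilde\xi')\bigr),\qquad\Delta\varphi(z,z')=\varphi(y,y')-\varphi(\tilde y,\tilde y').
\]
Note that $\mis$ is symmetric. The next lemma converts misalignment at an arbitrarily fine resolution $r$ into a discrepancy of fixed size.

\begin{lemma}[Rigidity Lemma]\label{lem:rigid}
Let $Q$ be the product of $\Xi$ with a finite set, let $\varphi:Q\times Q\to\R$ be continuous, and let $r,\beta>0$. There are $N\in\mathbb N$ and a continuous $H$-invariant metric $d_*\le2$ on $\Xi\times[N]$ with the following property. If $\pi$ is a measure on $(Q\times[N])^2$ whose two $[N]$-marginals are at most the uniform probability measure, then
\[
(\pi\otimes\pi)\{\mis>r\}\le2\,(\pi\otimes\pi)\bigl\{|\Delta(\varphi+d_*)|>\tfrac18\bigr\}+\beta.
\]
\end{lemma}

\begin{proof}
We choose $d_*$ at random. Take finitely many Lipschitz functions $\chi_i:K\to[0,1]$, with supports of diameter at most $r/2$, such that $\max_i\chi_i\equiv1$. Let the $U_i$ be independent and uniform on $[0,2]$, and put
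\[
f(\zeta)=\operatorname{dist}\Bigl(\sum_iU_i\chi_i(\zeta),\,2\mathbb Z\Bigr)\in[0,1].
\]
Then $f$ is $L$-Lipschitz for a deterministic $L\ge1$. Moreover, $f(\zeta)$ is uniform on $[0,1]$, and it is independent of $f(\zeta')$ whenever $\varrho_K(\zeta,\zeta')>r/2$. To see this, pick $i$ with $\chi_i(\zeta)=1$ and condition on the variables other than $U_i$.

Let $f_{aa'}$, $1\le a<a'\le N$, be independent copies of $f$. Define a symmetric function by
\[
d_*\bigl((\xi,a),(\xi',a')\bigr)=\begin{cases}1+f_{aa'}(J(\xi,\xi')),&a<a',\\ \min\{1,L\varrho(\xi,\xi')\},&a=a'.\end{cases}
\]
It is continuous and $H$-invariant. It is a metric on each sheet $\Xi\times\{a\}$, and distances between different sheets lie in $[1,2]$. The distances from $(\xi,a)$ and $(\xi',a)$ to a point of another sheet differ by at most $\min\{1,L\varrho(\xi,\xi')\}$. Hence $d_*$ is a metric.

Next, we reduce to finitely many measures $\pi$. By uniform continuity, there is a Borel rounding map from $Q$ to a finite subset $Q_0$ such that rounding all four points changes $\mis$ by at most $r/2$ and $\Delta(\varphi+d_*)$ by at most $\frac18$. The map can be chosen independently of $N$ and of the $f_{aa'}$. Put
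\[
F=\mathbf 1\{\mis>r/2\}\cdot\bigl(1-2\cdot\mathbf 1\{|\Delta(\varphi+d_*)|>\tfrac14\}\bigr).
\]
The function $\mathbf 1\{\mis>r\}-2\cdot\mathbf 1\{|\Delta(\varphi+d_*)|>\frac18\}$ is at most the value of $F$ at the rounded points. It thus suffices to arrange that $\iint F\,d\pi\,d\pi\le\beta$ for all $\pi$ on $(Q_0\times[N])^2$ satisfying the marginal condition.

Call a measure an \textit{assignment} if it has the form
\[
\gamma=\frac1N\sum_{a\in\operatorname{dom}\sigma}\delta_{((q_a,a),(\tilde q_a,\sigma(a)))},
\]
where $\sigma$ is an injection from a subset of $[N]$ into $[N]$ and $q_a,\tilde q_a\in Q_0$. There are at most $(1+N|Q_0|^2)^N$ assignments. The $[N]^2$-marginal of $N\pi$ is a doubly substochastic matrix, hence a convex combination of partial permutation matrices. Drawing the $Q_0$-coordinates from their conditional laws shows that $\pi$ is a convex combination of assignments. By bilinearity, we only need $\iint F\,d\gamma\,d\gamma'\le\beta$ for all pairs of assignments.

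Fix $\gamma,\gamma'$. Then $N^2\iint F\,d\gamma\,d\gamma'$ is a sum of values of $F$, one for each pair of atoms. Let $(a,\tilde a)$ and $(a',\tilde a')$ be the sheets of such a pair. At most $3N$ terms have $a=a'$, $\tilde a=\tilde a'$, or $(\tilde a,\tilde a')=(a',a)$. Let $\mathcal S$ be the sum of the other terms.

In a term of $\mathcal S$ with $\mis>r/2$, the two values of $d_*$ are independent and uniform on $[1,2]$. Indeed, they come either from different copies of $f$, or from one copy evaluated at points more than $r/2$ apart. Hence $|\Delta(\varphi+d_*)|\le\frac14$ with probability at most $\frac12$, and so $\E\mathcal S\le0$. Each $f_{aa'}$ enters at most four terms, so changing it changes $\mathcal S$ by at most $8$. The bounded differences inequality gives
\[
\Prob(\mathcal S>\beta N^2/2)\le\exp(-\beta^2N^2/64).
\]
There are only $\exp(O(N\log N))$ pairs of assignments. For large $N$, some choice of the $f_{aa'}$ therefore has $\mathcal S+3N\le\beta N^2$ for all of them.
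\end{proof}

\subsection{Proof of Universality}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to obtain the factor $1-4\eta$ for $\eta<\frac14$. We may also assume $p<\infty$: since $\dis_2\le\dis_\infty$ and the upper bound will use distortion zero, the spaces built for $p=2$ work for $p=\infty$.

Take $G,\psi,H,x_u$ from Proposition \ref{prop:quotient} and $\nu_x$ from Lemma \ref{lem:overlap}. Put $m=e^{-\diam Z}$, and choose $\Lambda>0$ with $2(16k/\Lambda)^p\le\eta m$. For $j\ge0$, set
\[
\eps_j=\Lambda\cdot100^{-j},\qquad\alpha_j=100^{-jp/(p-1)},\qquad\beta_j=\eta m\alpha_{j+1},\qquad r_j=r(\beta_j).
\]
Note that $\eps_j^{-p}\alpha_j^{p-1}=\Lambda^{-p}$. Define integers $N_j$ and metrics $d_j$ on $\Xi\times[N_j]$ recursively, by applying Lemma \ref{lem:rigid} with parameters $r_j,\beta_j$ to
\[
Q=\Xi\times\prod_{i<j}[N_i],\qquad\varphi=\eps_j^{-1}\sum_{i<j}\eps_id_i.
\]
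Let
\[
X=\Xi\times\prod_{j\ge0}[N_j],\qquad d_X=\sum_{j\ge0}\eps_jd_j,
\]
and let $\mu_u$ be the product of $\nu_{x_u}$ with the uniform measures on the $[N_j]$. The metric $d_X$ is continuous for the compact product topology, so it induces that topology. Each $\tau_t$ is an isometry of $X$.

The levels $i>j$ contribute at most $2\eps_j/99<\eps_j/16$ to $|\Delta d_X|$. Hence Lemma \ref{lem:rigid} and Markov's inequality show that every partial coupling $\pi$ of any $\mu_u$ and $\mu_v$ satisfies
\begin{equation}\label{eq:rigid}
(\pi\otimes\pi)\{\mis>r_j\}\le2\bigl(16\,\dis_p(\pi)/\eps_j\bigr)^p+\beta_j\qquad(j\ge0).
\end{equation}

Fix $u\ne v$, and put $\alpha=1-\max_{t\in H}e^{-\psi(x_u-x_v+t)}$. By Proposition \ref{prop:quotient} and the concavity of $s\mapsto1-e^{-s}$,
\begin{equation}\label{eq:alpha}
(1-\eta)\bigl(1-e^{-d(u,v)}\bigr)\le\alpha\le1-e^{-d(u,v)}\le1-m .
\end{equation}
For a maximizing $t$, the measure $(\tau_t)_\#\mu_u\wedge\mu_v$ has mass $1-\alpha$ by Lemma \ref{lem:overlap}(A). Its image under $y\mapsto(\tau_{-t}y,y)$ is a partial coupling of $\mu_u$ and $\mu_v$ with distortion zero. Thus $\delta:=\rp(X_u,X_v)\le\alpha$, which proves the upper bound.

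For the lower bound, use \eqref{eq:criterion} to choose a partial coupling $\pi$ with $|\pi|\ge1-\delta\ge m$ and $\dis_p(\pi)\le k\delta\le k\alpha$. Choose $j$ with $\alpha_{j+1}<\alpha\le\alpha_j$. Then \eqref{eq:rigid} gives
\[
(\pi\otimes\pi)\{\mis>r_j\}\le2(16k/\eps_j)^p\alpha_j^{p-1}\alpha+\beta_j\le2\eta m\alpha.
\]
By Fubini's theorem, there is a pair $z'$ such that $\pi\{z:\mis(z,z')>r_j\}\le2\eta\alpha$. Let $c',\tilde c'$ be the $H$-coordinates of $z'$, and put $t=\tilde c'-c'$. If $\mis(z,z')\le r_j$, then the $\Xi$-coordinates of $z$ satisfy $\varrho(\xi,\tau_t\tilde\xi)\le r_j$. Restrict $\pi$ to these $z$ and push it forward by $z\mapsto(\xi,\tau_t\tilde\xi)$. The result is a partial coupling of $\nu_{x_u}$ and $\nu_{x_v+t}$ concentrated on $\{\varrho\le r_j\}$. By Lemma \ref{lem:overlap}(B),
\[
1-\delta-2\eta\alpha\le e^{-\psi(x_u-x_v-t)}+\beta_j\le1-\alpha+\eta\alpha.
\]
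Hence $\delta\ge(1-3\eta)\alpha$, and \eqref{eq:alpha} completes the proof.
\end{proof}

\begin{remark}\label{rem:variants}
For $\mathsf{PGW}_p^k$, replace $k$ by $k/m$ in the choice of $\Lambda$; this suffices because $(1-\delta)^{2/p-1}\le1/m$ for $\delta\le1-m$. For $p=1$, the theorem holds when $Z$ is finite: use only the level $j=0$, with $\beta_0$ equal to $\eta m$ times the least value of $\alpha$. We do not know whether it holds for $p=1$ and all compact $Z$, or whether one can take $\eta=0$ in Theorem \ref{thm:main}.
\end{remark}

\subsection{Related Work}\label{sec:related}

\subsubsection{Relation to Fukano}
Fukano \cite{Fukano1} proved that every compact metric space embeds isometrically in the Gromov-Hausdorff space, and characterized the bounded spaces that do so in \cite{Fukano2}. Like our metric $d_X$, the construction in \cite{Fukano1} uses rigid pieces of geometrically decreasing size. It stores the functions $d(\cdot,z)$ in the metric, and the supremum in the Gromov-Hausdorff distance reads off their largest difference. For $1<p<\infty$, the $L^p$-distortion alone cannot play this role (Remark \ref{rem:gw}). In Theorem \ref{thm:main} the metric is fixed, and all distances arise from discarded mass.

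\subsubsection{Relation to Wasserstein spaces}
Bourgain \cite{Bourgain86} showed that all finite metric spaces embed almost isometrically in the $1$-Wasserstein space over $\ell^1$. Andoni, Naor and Neiman \cite{ANN} proved the same for $1/p$-snowflakes of finite metric spaces in the $p$-Wasserstein space over $\R^3$, where $p>1$. Quotients of $L^1$-metrics by groups of translations were used by Khot and Naor \cite{KN} to produce spaces far from $L^1$. Proposition \ref{prop:quotient} is in the same spirit, but has to control infinitely many scales inside one compact group.

\subsubsection{Sources of the staircase construction}
The field $1/T$ in Lemma \ref{lem:stair} is a max-stable process in de Haan's representation \cite{deHaan}. The associated monotone sets are random unions of orthants, a continuous analogue of Talagrand's random increasing sets \cite{Talagrand}. Refining monotone cuts scale by scale is also the idea behind the $L^1$-embeddings of inverse limits of graphs by Cheeger and Kleiner \cite{CK}.

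\section{Optimality}\label{sec:opt}

We now turn to the restrictions that $\rp$ does impose. Throughout this section, $1<p<\infty$.

\subsection{The Exponential Law}

The map in Theorem \ref{thm:main} is $1$-Lipschitz. The next result shows that no $1$-Lipschitz map does better in general. Its proof combines the inequality of Blakley and Roy \cite{BR}, in its easy case of even powers, with the forward and backward martingale argument for Markov type of Naor, Peres, Schramm and Sheffield \cite{NPSS}.

\begin{theorem}[Optimality of the Exponential]\label{thm:opt}
For all $t,\eta>0$ there is a finite metric space $(Z,d)$ of diameter $t$ with the following property. If $X_u\in\X$ satisfy $\rp(X_u,X_v)\le d(u,v)$ for all $u,v\in Z$, then there are $u,v$ with
\[
d(u,v)=t\qquad\text{and}\qquad\rp(X_u,X_v)\le1-e^{-t}+\eta.
\]
\end{theorem}

\begin{proof}
Assume $\eta<e^{-t}$. Let $n>t$ be a large even integer and put $\delta=t/n$. Let $Z=\{0,1\}^{n^3}$, with $d(u,v)=\min\{t,\delta\|u-v\|_1\}$. Write $X_u=(X_u,d_u,\mu_u)$.

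For adjacent vertices $u,v$ of the cube, choose a partial coupling $\pi_{uv}$ of mass $1-\delta$ with $\dis_p(\pi_{uv})\le k\delta$, in such a way that $\pi_{vu}$ is the transpose of $\pi_{uv}$. Write $\pi_{uv}(dx,dy)=\mu_u(dx)K_{uv}(x,dy)$, where $K_{uv}$ is a sub-Markov kernel. For a walk $w=(u_0,\dots,u_n)$, put
\[
\pi_w(dx,dy)=\mu_{u_0}(dx)\,(K_{u_0u_1}\cdots K_{u_{n-1}u_n})(x,dy).
\]
This is a partial coupling of $\mu_{u_0}$ and $\mu_{u_n}$, because $\mu_uK_{uv}\le\mu_v$. Let $w$ be a simple random walk started at a uniform vertex.

First, we bound the mass. Give $\bigsqcup_uX_u$ the average of the measures $\mu_u$. Choosing a uniform neighbor $v$ of $u$ and applying $K_{uv}$ defines a self-adjoint contraction $P$ of the associated $L^2$-space. Since $n$ is even, Jensen's inequality for the spectral measure of the constant function $\mathbf 1$ gives
\begin{equation}\label{eq:mass}
\E|\pi_w|=\langle\mathbf 1,P^n\mathbf 1\rangle\ge\langle\mathbf 1,P\mathbf 1\rangle^n=(1-t/n)^n .
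\end{equation}

Next, we bound the distortion. Give $\bigsqcup_u(X_u\times X_u)$ the average of the measures $\mu_u\otimes\mu_u$. Choosing a uniform neighbor and applying $K_{uv}\otimes K_{uv}$ defines a symmetric sub-Markov kernel. Complete it to a Markov kernel $R$ by staying in place with the missing probability. Let $(W_i)$ be the resulting stationary reversible chain, and let $f$ equal $d_u$ on $X_u\times X_u$. Staying in place does not change $f$, and $R$ dominates the original kernel. Therefore
\[
\|f(W_1)-f(W_0)\|_p\le k\delta,\qquad\E\,\dis_p(\pi_w)^p\le\E|f(W_n)-f(W_0)|^p.
\]
Summing over odd $i$ between $1$ and $n-1$, we have
\[
f(W_n)-f(W_0)=\sum_i\bigl(f(W_{i+1})-Rf(W_i)\bigr)-\sum_i\bigl(f(W_{i-1})-Rf(W_i)\bigr).
\]
The first sum consists of martingale differences. By reversibility, so does the second when read backwards. Each difference has $L^p$-norm at most $2k\delta$. With $s=\min\{p,2\}>1$, Burkholder's square function inequality yields
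\begin{equation}\label{eq:dist}
\bigl(\E\,\dis_p(\pi_w)^p\bigr)^{1/p}\le C_p\,n^{1/s}k\delta=C_p\,kt\,n^{1/s-1}.
\end{equation}

For large $n$, \eqref{eq:mass} gives $\E|\pi_w|\ge e^{-t}-\eta/2$. As $|\pi_w|\le1$, we have $|\pi_w|\ge e^{-t}-\eta$ with probability at least $\eta/2$. By \eqref{eq:dist}, the probability that $\dis_p(\pi_w)>k\eta$ tends to zero. The probability that $w$ flips some coordinate twice is at most $1/n$, and otherwise $d(u_0,u_n)=t$. So for $n$ large in terms of $p,k,t,\eta$ only, some walk has $d(u_0,u_n)=t$, $|\pi_w|\ge e^{-t}-\eta$ and $\dis_p(\pi_w)\le k\eta$. Now apply \eqref{eq:criterion}.
\end{proof}

Since $(1-e^{-t})/t$ is decreasing, Theorems \ref{thm:main} and \ref{thm:opt} together determine the best constant for embeddings without rescaling.

\begin{corollary}[Sharp Embedding Constant]
Let $t>0$. Consider the constants $c$ such that every compact metric space of diameter at most $t$ admits a map into $\X$ with $c\,d(u,v)\le\rp(X_u,X_v)\le d(u,v)$. Their supremum is $(1-e^{-t})/t$. In particular, for $t=1$ it is $1-1/e$.
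\end{corollary}

\begin{remark}\label{rem:gw}
The proof of Theorem \ref{thm:opt} also applies to $\mathsf{PGW}_p^k$. There the edges have distortion at most $2k\delta$ once $\delta\le\frac12$, and \eqref{eq:dist} eventually beats any fixed threshold.

With exact couplings, the argument for \eqref{eq:dist} shows the following. If $\gw_p(X_u,X_v)\le1$ along the edges of the cube, then $\gw_p(X_u,X_v)=O_p(n^{1/s})$ for some pair at Hamming distance $n$. Thus Corollary \ref{cor:univ} fails for $\gw_p$, even for finite spaces and with $1-\eta$ replaced by any positive constant.
\end{remark}

\subsection{Spaces That Do Not Embed}

\paragraph{Exact embeddings.} The error $\eta$ in Corollary \ref{cor:univ} cannot be removed, in contrast with the Gromov-Hausdorff case.

\begin{corollary}[No Isometric Universality]\label{cor:noexact}
There is a compact metric space $Z$ such that no $\lambda Z$, $\lambda>0$, embeds isometrically in $(\X,\rp)$.
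\end{corollary}

\begin{proof}
For $t\in(0,1]$, let $Z_t$ be given by Theorem \ref{thm:opt} with $\eta=t^2/12$. Since $1-e^{-t}+\eta\le t(1-t/4)$, the space $sZ_t$ has no isometric embedding when $1-t/4<s\le1$.

For each $l\in\mathbb N$, cover $[1/l,l]$ by finitely many intervals $(\lambda_i(1-t_i/4),\lambda_i]$ with $t_i=l^{-2}$ and $\lambda_i\in[1/l,l]$. List all these intervals in one sequence. The finite spaces $\lambda_i^{-1}Z_{t_i}$ have diameters tending to zero, so gluing them at one point gives a compact space $Z$. Every $\lambda>0$ lies in one of the intervals, and the corresponding subspace $(\lambda/\lambda_i)Z_{t_i}$ of $\lambda Z$ does not embed isometrically.
\end{proof}

\paragraph{Noncompact spaces.} The \define{countable star} consists of a center and infinitely many leaves, which are at distance $1$ from the center and $2$ from each other. The obstruction to embedding it comes from the compactness of the pmm-space at its center, as in \cite[Proposition 3.3]{Fukano2}.

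\begin{proposition}[Compactness Is Needed]\label{prop:star}
There is $c_p<2$ such that, if $\rp(X,X_i)\le\delta$ for all $i\in\mathbb N$, then $\inf_{i\ne j}\rp(X_i,X_j)\le c_p\delta$. Hence every embedding of the countable star in $(\X,\rp)$ has bi-Lipschitz distortion at least $2/c_p>1$.
\end{proposition}

\begin{proof}
There is $c_p\in[1,2)$ such that, among any three points in the unit ball of an $L^p$-space, two are within distance $c_p$. Indeed, if all $\|f_i-f_j\|_p$ were close to $2$, uniform convexity would make all $\|f_i+f_j\|_p$ small. Then $f_1-f_2=(f_1+f_3)-(f_2+f_3)$ would be small too.

We may assume $\delta<1$. Choose partial couplings $\pi_i$ of $\mu_X$ and $\mu_{X_i}$ with mass $1-\delta$ and $\dis_p(\pi_i)\le k\delta$. Pass to a subsequence along which their $X$-marginals converge weakly. By Skorokhod's representation theorem and disintegration, there is a measure space $\Theta$ of mass $1-\delta$ carrying maps $(\xi_i,\zeta_i):\Theta\to X\times X_i$ with laws $\pi_i$, such that $\xi_i$ converges almost everywhere to some $\xi$. By bounded convergence, the functions
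\[
f_i(\theta,\theta')=d_{X_i}(\zeta_i(\theta),\zeta_i(\theta'))-d_X(\xi(\theta),\xi(\theta'))
\]
satisfy $\|f_i\|_{L^p(\Theta\times\Theta)}\le k\delta+o(1)$. Hence $\inf_{i\ne j}\|f_i-f_j\|_p\le c_pk\delta$. The law of $(\zeta_i,\zeta_j)$ is a partial coupling of $\mu_{X_i}$ and $\mu_{X_j}$ with mass $1-\delta$ and distortion $\|f_i-f_j\|_p$, so \eqref{eq:criterion} finishes the proof.
\end{proof}

\end{document}
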